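\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\M}{\mathbb M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{\Large\textbf{How large an observational study removes the cost of
instruments in trial generalization?\\ A sharp threshold for local efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a randomized trial is reweighted to a target population, covariates that
affect participation but not the outcome, called instruments, inflate the
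variance. We determine when removing this inflation is compatible with
uniformly valid inference. We consider a binary outcome, known instruments, a
correct loglinear sampling score, densities bounded above and below, a trial of
size $n$, and an observational sample of size $m=n^{\nu+o(1)}\gg n$. The outcome
means and the conditional density of the instruments are H\"older of orders
$\alpha$ and $\gamma$ in the $d$ outcome predictors. If $\gamma<d/4$ and
$\nu<(d+4\gamma)/\{4(\alpha+\gamma)\}$, then no uniformly root-$n$ consistent
estimator is asymptotically normal with variance below the instrument-adjusted
bound at even one distribution, however simple. If $\gamma>d/4$, or if $\nu$
exceeds this threshold, we construct an estimator with uniformly valid Wald
intervals that attains the instrument-free bound wherever those functions
actually have smoothness $d/2$. For several blocks of instruments, all but the
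last categorical, we find the exact best variance away from the thresholds. It
is given by iterated harmonic and arithmetic means of the weights, and it need
not be the variance of any adjustment set.
\end{abstract}

\section{Introduction}

The participants in a randomized controlled trial (RCT) often differ from the
patients who will later be treated. An observational study (OS) that samples
those patients makes it possible to reweight the trial and estimate their
average treatment effect (ATE); see \citet{cole} and \citet{dahabreh}.
\citet{lee} obtained the weights by entropy calibration and augmented them with
an outcome regression. They sought two properties. The estimator should remain
valid when only the sampling score model is correct, and it should be locally
efficient, that is, efficient when the remaining working assumptions hold too.

The efficiency bound depends on which covariates enter the weights. Lemma~1 of
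\citet{lee} shows that its leading term increases when instrumental variables
(IVs) are included, and they accordingly calibrate on outcome predictors only.
Write $V^{O+I}$ and $V^{O}$ for this term with and without the IVs. The
difference can be large: in their basic simulation design the ratio is
$e^{4.09}\approx60$. Similar comparisons underlie much of the literature on
covariate selection \citep{hahn,rotnitzky,colnet,okubo}.

Excluding IVs, however, changes the sampling score. The new score is the old one
averaged over the conditional distribution of the IVs, about which a loglinear
sampling model says nothing. That distribution must be learned from the OS. It
is therefore unclear whether any estimator can reach $V^O$ in favorable cases
and keep the protection of a correct sampling model in the others.

We show that the answer depends on the size of the OS, and we locate the
threshold. Suppose that there are $d$ outcome predictors, that root-$n$
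consistency is required uniformly over outcome means of smoothness $\alpha$, and
that the covariate density is only assumed bounded above and below, as in
Condition~S1 of \citet{lee}. For an OS of size $m=n^{\nu+o(1)}\gg n$, the
threshold is
\[
\nu=d/(4\alpha).
\]
Below it, no such estimator has a normal limit with variance less than
$V^{O+I}$ at any distribution. This includes distributions with constant
outcome means and IVs independent of the other covariates, and it holds when the
IVs and the sampling coefficients are known. Above it, one estimator has
uniformly valid confidence intervals and attains $V^O$ at all sufficiently
smooth distributions. It does so by verifying from the data that its own bias is
negligible.

We obtain the threshold for every assumed smoothness $\gamma\ne d/4$ of the IV
distribution. When $\alpha<d/4$, its exponent jumps from $2d/(d+4\alpha)$ to $1$
as $\gamma$ crosses $d/4$, because the trial can then take over the
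verification. With several blocks of IVs, the best variance falls in steps as
the OS grows, and we compute each step. All proofs are in the supplementary
material.

\section{Basic Setup}

\subsection{Notation: outcome predictors, instruments and two samples}

Let $X\in[0,1]^d$ collect the outcome predictors, including the confounders. Let
$Z=(Z_1,\ldots,Z_J)$ collect the IVs in $J$ blocks, and put $W=(X,Z)$. The blocks
$Z_1,\ldots,Z_{J-1}$ take finitely many values and have uniform reference
measures. The last block takes values in an arbitrary probability space, so
$J=1$ covers any vector of continuous IVs. The target distribution $Q$ of $W$
has density
\[
f_0(x)\prod_{j=1}^J f_j(z_j\mid x,z_{<j}),\qquad z_{<j}=(z_1,\ldots,z_{j-1}),
\]
with respect to the product of Lebesgue measure and these reference measures.
Let $\F_j$ be the $\sigma$-field generated by $(X,Z_1,\ldots,Z_j)$.

The OS consists of $m$ independent draws of $W$ from $Q$. Independently, the RCT
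consists of $n$ independent draws of $(W,A,Y)$ with $W\sim P$. The treatment
$A\in\{0,1\}$ is independent of $W$, with known probabilities
$\pi_a=\Pr(A=a)>0$. The outcome $Y$ is binary. The sampling weight is
$\omega=dQ/dP$.

\subsection{Model assumptions}

\begin{assumption}[Known instruments]\label{a:iv}
$\Pr(Y=1\mid W,A=a)=\mu_a(X)$ for $a=0,1$.
\end{assumption}

The estimand is $\tau_0=E_Q\{\mu_1(X)-\mu_0(X)\}$. It is the target ATE under
the identification assumptions of \citet{lee}.

\begin{assumption}[Correct sampling model]\label{a:log}
$dP/dQ\propto\exp\{\eta^\top g(W)\}$, where $g$ is a known bounded vector of
fixed dimension and the components of $(1,g)$ are linearly independent in $L_2$
of the reference measure.
\end{assumption}

For $s>0$, let $\|\cdot\|_s$ be the H\"older norm in $x$. It bounds the
derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, of exponent
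$s-\lceil s\rceil+1$, of the highest ones. Let $\|\cdot\|_0$ be the supremum
norm. For functions of $(x,z)$ we also take the supremum over $z$.

\begin{assumption}[Guaranteed smoothness]\label{a:smooth}
For given $\alpha>0$ and $\gamma_1,\ldots,\gamma_J\ge0$, and with $\gamma_0=0$,
the parameter $\theta=(\eta,\mu_0,\mu_1,f_0,\ldots,f_J)$ satisfies, for some
$B<\infty$,
\[
\|\theta\|:=\max\Big\{|\eta|,\max_a\|\mu_a\|_\alpha,\max_j\|f_j\|_{\gamma_j}\Big\}\le B,
\qquad f_j\ge\frac1B,\qquad \frac1B\le\mu_a\le1-\frac1B .
\]
\end{assumption}

Denote this set of parameters by $\Theta(B)$, and put
$\Theta=\bigcup_B\Theta(B)$. The choice $\gamma_j=0$ imposes no smoothness on
$f_j$.

\begin{assumption}[Larger observational sample]\label{a:size}
As $n\to\infty$, $m/n\to\infty$ and $\log m/\log n\to\nu\in[1,\infty)$.
\end{assumption}

An estimator $\wh\tau$ is \emph{uniformly root-$n$ consistent} on a set
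$\mathcal B$ if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\mathcal B}
\Pr\nolimits_\theta\{n^{1/2}|\wh\tau-\tau_0(\theta)|>M\}=0 .
\]
An interval $\CI_n$ is \emph{honest} on $\mathcal B$ at level $1-q$ if
$\liminf_n\inf_{\theta\in\mathcal B}\Pr_\theta\{\tau_0(\theta)\in\CI_n\}\ge1-q$.
We write $z_q=\Phi^{-1}(1-q/2)$.

Assumption~\ref{a:smooth} describes the distributions against which inference
must be protected. The true distribution may be better behaved. We call
$\theta\in\Theta$ \emph{smooth} if $\mu_0,\mu_1,f_1,\ldots,f_J$ all have finite
norm $\|\cdot\|_{d/2}$. No smoothness of $f_0$ is ever required.

\subsection{Existing and new variance benchmarks}

Put $v_a=\mu_a(1-\mu_a)$ and $\sigma^2=v_1/\pi_1+v_0/\pi_0$. On the scale of the
trial size, the leading terms of the efficiency bounds of \citet{lee} are
\[
V^{O+I}=E_Q(\sigma^2\omega),\qquad
V^{O}=E_Q\left\{\frac{\sigma^2}{E_Q(\omega^{-1}\mid X)}\right\}.
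\]
The other term of their bound vanishes under Assumption~\ref{a:size}.

We need a family of variances between these two. For
$S\subseteq\{1,\ldots,J\}$, start from $h_J=\omega$ and define
\begin{equation}\label{eq:h}
h_{j-1}=\begin{cases}
1/E_Q(h_j^{-1}\mid\F_{j-1}),& j\in S,\\
E_Q(h_j\mid\F_{j-1}),& j\notin S,
\end{cases}
\qquad V(S)=E_Q(\sigma^2h_0).
\end{equation}
Thus the blocks in $S$ are averaged out harmonically and the others
arithmetically. Conditional expectations are taken to be integrals against
$f_j$, so they are defined everywhere.

\begin{lemma}[Weights with variance $V(S)$]\label{l:weights}
Let $\kappa=\prod_{j\in S}h_{j-1}/h_j$ and $b=\prod_{j\notin S}h_j/h_{j-1}$.
\begin{enumerate}
\item[(i)] We have $\kappa=1+\sum_{j\in S}\kappa_j$ and
$b=1+\sum_{j\notin S}b_j$, where
\begin{equation}\label{eq:kappa}
\kappa_j=\Big(\frac{h_{j-1}}{h_j}-1\Big)\prod_{l\in S,\,l<j}\frac{h_{l-1}}{h_l},
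\qquad
b_j=\Big(\frac{h_j}{h_{j-1}}-1\Big)\prod_{l\notin S,\,l<j}\frac{h_l}{h_{l-1}}
\end{equation}
are bounded, $\F_j$-measurable, and have mean zero given $\F_{j-1}$ under $Q$.
\item[(ii)] $\omega\kappa=h_0b$ and $E_P(\sigma^2\omega^2\kappa^2)=V(S)$.
\item[(iii)] $V^O=V(\{1,\ldots,J\})\le V(S)\le V(\emptyset)=V^{O+I}$.
\end{enumerate}
\end{lemma}

\section{Lower Bound at Every Distribution}

From now on, $S$ is the set determined by the sample sizes as follows:
\begin{equation}\label{eq:S}
\nu_j=\frac{d+4\gamma_j}{4(\alpha+\gamma_j)},\qquad
R=\{j:\gamma_j<d/4\text{ and }\nu<\nu_j\},\qquad
S=\{1,\ldots,J\}\setminus R .
\end{equation}
The next theorem shows that the cost of the blocks in $R$ cannot be avoided.

\begin{theorem}[Limit of local efficiency]\label{t:lower}
Suppose Assumptions \ref{a:iv}--\ref{a:size} hold. Fix any $\theta\in\Theta$ and
any ball $\mathcal B\subset\Theta$ of positive radius around it, and evaluate
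$V(S)$ at $\theta$.
\begin{enumerate}
\item[(i)] If $\wh\tau$ is uniformly root-$n$ consistent on $\mathcal B$ and
$n^{1/2}(\wh\tau-\tau_0)\to\N(0,v)$ in distribution at $\theta$, then
$v\ge V(S)$.
\item[(ii)] If $\CI_n$ is honest on $\mathcal B$ at level $1-q$, and its length
is at most $\ell n^{-1/2}$ with probability tending to one at $\theta$, then
$\ell\ge2z_qV(S)^{1/2}$.
\end{enumerate}
Both statements remain true if $\eta$, $f_0$ and $(f_j)_{j\in S}$ are known.
\end{theorem}

The conclusions concern performance at $\theta$ itself, which may be as simple
as we like. They are not statements about the worst case in $\mathcal B$. The
procedure may even be designed for this particular $\theta$.

The idea of the proof is as follows. Divide $[0,1]^d$ into $k\gg m$ cubes. In
each cube, move the IV distribution by $\pm\epsilon$ and the outcome means by
$\pm\zeta$. The model permits $\epsilon\lesssim k^{-\gamma_j/d}$ and
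$\zeta\lesssim k^{-\alpha/d}$. If the two signs are correlated, the IV of a trial
subject carries information about the unseen sign in that subject's cube. It
then behaves as an outcome predictor with effect $\epsilon\zeta$, although
Assumption~\ref{a:iv} holds exactly. This effect can exceed $n^{-1/2}$ for $k$ up
to $n^{d/\{2(\alpha+\gamma_j)\}}$. The perturbations escape detection in the RCT
if $n\zeta^2\ll k^{1/2}$, and in the OS if $m\epsilon^2\ll k^{1/2}$. At the
largest $k$, these are the two inequalities that define $R$.

\section{An Estimator That Attains the Bound}

\subsection{Calibration with a verified correction}\label{s:est}

We estimate $\omega$ by calibration on all covariates and multiply it by an
estimate of $\kappa$. The multiplier is used only if a check shows that the bias
it adds is negligible.

Fix an integer $D\ge\max(\alpha,\gamma_1,\ldots,\gamma_J,d/2)$. A grid of size
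$K$, always a power of $2^d$, divides $[0,1]^d$ into $K$ equal cubes. A
\emph{$j$-stratum} of the grid is a cube together with a value of $z_{<j}$. Let
$\PP_{K,j}$ be the space of functions of $(x,z_{<j})$ that are polynomials in $x$
of degree at most $D$ on each $j$-stratum. Choose grid sizes
\[
K_0\asymp n^{1/2},\qquad K_1\asymp m^{1/2},\qquad k\asymp m/(\log m)^2 .
\]
Split the RCT into parts $\TT_1$ and $\TT_2$ of size
$n_1=\lfloor n/\log n\rfloor$ and a remainder $\TT_3$. Split the OS into $J+5$
parts of equal size, up to rounding. A ``fresh'' part is one not yet used.

\smallskip\noindent\textbf{Step 1: calibration and regression.}
Let $\wh\omega$ be the exponential of a linear combination of $(1,g)$, chosen so
that the mean of $\wh\omega\cdot(1,g)$ in $\TT_1$ equals the mean of $(1,g)$ in a
fresh OS part. These are the entropy weights of \citet{hainmueller} and
\citet{lee}. Let $\wh\mu_a\in\PP_{K_0,1}$ be the least squares fit of $Y$ in arm
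$a$ of $\TT_1$, and put
\[
\wh\Delta=\frac{A\{Y-\wh\mu_1(X)\}}{\pi_1}-\frac{(1-A)\{Y-\wh\mu_0(X)\}}{\pi_0}.
\]

\smallskip\noindent\textbf{Step 2: a pilot correction.}
Use the grid of size $K_1$. Let $\wh h_J(x,z)$ be the Lebesgue average of
$\wh\omega(\cdot,z)$ over the cube containing $x$. For $j=J,\ldots,1$, let
$\wh h_{j-1}$ be the mean of $\wh h_j$ within each $j$-stratum in a fresh OS
part, harmonic if $j\in S$ and arithmetic otherwise. For $j\in S$, substitute
these in \eqref{eq:kappa} to obtain $\wh\kappa_j$. Let $u_j$ be $\wh\kappa_j$
minus its least squares fit in $\PP_{K_1,j}$ from one more fresh OS part.

\smallskip\noindent\textbf{Step 3: residuals with the subject included.}
Use the grid of size $k$ and a fresh OS part. For $j\in S$ and a covariate value
$w$, take the OS subjects in the $j$-stratum of $w$ and \emph{add $w$ to them}.
Regress $u_j$ on polynomials in $x$ of degree at most $D$ in this enlarged
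sample, and let $e_j(w)$ be the residual at $w$.

\smallskip\noindent\textbf{Step 4: the check.}
For each $j\in S$, choose a sample, a response $\xi$ and an exponent $s_j$:
\begin{center}
\begin{tabular}{llll}
\toprule
Case & Sample & $\xi$ & $s_j$\\\midrule
$\gamma_j\le d/4$ & a fresh OS part, common to all $j$ & $u_j(W)$ & $\alpha$\\
$\gamma_j>d/4$ & $\TT_2$ & $\wh\omega(W)\wh\Delta$ & $\gamma_j$\\
\bottomrule
\end{tabular}
\end{center}
Let $N_j$ be the size of that sample. Let $\Lambda_{K,j}$ be the kernel of the
orthogonal projection onto $\PP_{K,j}$ under the reference measure, and put
\[
U_{j,K}=\frac1{N_j(N_j-1)}\sum_{i\ne i'}\xi_i\xi_{i'}\Lambda_{K,j}(W_i,W_{i'}).
\]
Let $K_j^*$ be the smallest grid size that is at least
$\max[k,\,n^{d/\{2(\alpha+\gamma_j)\}}\log n]$. The check \emph{passes} if
\begin{equation}\label{eq:check}
K^{-2s_j/d}\,U_{j,K}\le\frac1{n(\log n)^4}
\quad\text{for all $j\in S$ and all grid sizes $k\le K\le K_j^*$}.
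\end{equation}
Set $\wh\kappa=1+\sum_{j\in S}e_j$ if it passes, and $\wh\kappa=1$ otherwise.

\smallskip
With $\mathcal O$ denoting the last OS part, the estimator is
\begin{equation}\label{eq:est}
\wh\tau=\frac1{|\TT_3|}\sum_{i\in\TT_3}\wh\omega(W_i)\wh\kappa(W_i)\wh\Delta_i
+\frac1{|\mathcal O|}\sum_{i\in\mathcal O}\{\wh\mu_1(X_i)-\wh\mu_0(X_i)\}.
\end{equation}
Let $\wh V$ be the sample variance of the summands in the first sum. If Step 1
or Step 2 has no unique solution, set $(\wh\tau,\wh V)=(0,1)$.

\subsection{Uniform validity and local efficiency}

\begin{theorem}[Attainment with honest intervals]\label{t:upper}
Suppose Assumptions \ref{a:iv}--\ref{a:size} hold, and every $j\in S$ has
$\gamma_j>d/4$ or $\nu>\nu_j$.
\begin{enumerate}
\item[(i)] For every $B$, the estimator \eqref{eq:est} is uniformly root-$n$
consistent on $\Theta(B)$, and the coverage of
$\wh\tau\pm z_q(\wh V/n)^{1/2}$ tends to $1-q$ uniformly on $\Theta(B)$.
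\item[(ii)] At every $\theta\in\Theta$, $\wh V\le V^{O+I}+o_p(1)$.
\item[(iii)] At every smooth $\theta$, $\wh V\to V(S)$ in probability and
$n^{1/2}(\wh\tau-\tau_0)\to\N\{0,V(S)\}$ in distribution.
\end{enumerate}
\end{theorem}

The extra hypothesis excludes only boundary cases of \eqref{eq:S}. Away from
them, both constants in Theorem~\ref{t:lower} are exact at every smooth
distribution. For a single block this gives the following dichotomy.

\begin{corollary}[All of the gain or none]\label{c:one}
Let $J=1$ and $\gamma=\gamma_1$, and suppose Assumptions
\ref{a:iv}--\ref{a:size} hold. Consider estimators that are uniformly root-$n$
consistent on every $\Theta(B)$ and have a centered normal limit at a given
smooth $\theta$. Their smallest asymptotic variance at $\theta$ is
\[
V^{O+I}\quad\text{if }\gamma<\frac d4\text{ and }\nu<\frac{d+4\gamma}{4(\alpha+\gamma)},
\qquad\quad
V^{O}\quad\text{if }\gamma>\frac d4\text{ or }\nu>\frac{d+4\gamma}{4(\alpha+\gamma)}.
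\]
\end{corollary}

Step 3 uses exchangeability to remove the bias at resolutions coarser than $k$,
without estimating $f_0$. Smoothness alone bounds the remaining bias by a
multiple of $k^{-(\alpha+\gamma_j)/d}$. For $\gamma_j=0$, that bound is
negligible only when $m$ exceeds $n^{d/(2\alpha)}$. Step 4 reduces the required
size to the square root of this quantity. It can do so because pairs of subjects
who share a cube reveal the size of fluctuations at resolutions far too fine for
estimation.

\subsection{Related works}

\citet{hahn} and \citet{rotnitzky} compared asymptotic variances with and
without IVs, and \citet{okubo} treated further estimands. For trial
generalization, \citet{colnet} derived finite-sample variances and the inflation
due to IVs when all covariates are categorical. The obstruction found here needs
continuous outcome predictors. \citet{moosavi} discussed the efficiency cost of
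uniform validity when covariates are selected from the data. Our lower bound
involves no selection, since the IVs are known.

\citet{ritov} and \citet{coda} showed that information bounds can be
unattainable in large models. With known selection probabilities, the remedy of
\citet{coda} is an estimator that is root-$n$ consistent throughout the model and
efficient on a submodel. Theorems \ref{t:lower} and \ref{t:upper} determine when
that remedy is available for the bound $V^O$. \citet{robins09} and \citet{zeng}
proved minimax lower bounds on rates, the latter for generalization, and
\citet{newey} gave series estimators with small remainders. In that literature,
root-$n$ estimation depends on whether a sum of two smoothness indices exceeds
$d/2$. In our model the root-$n$ rate is always attainable, and the question is
the variance at a favorable distribution. We are not aware of an earlier result
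giving the threshold \eqref{eq:S}.

Several of our tools are borrowed. Correlated random signs in two nuisance
functions come from \citet{robins09}, and the chi-square calculation is that of
nonparametric testing \citep{ingster}. Hiding dependence in the fine structure of
a conditioning variable is also central to \citet{shah}. Testing a favorable
hypothesis in order to report greater accuracy is the idea behind
\citet{hoffmann} and the adaptive confidence sets of \citet{rvdv}. \citet{liu}
used $U$-statistics to detect bias in doubly robust estimators; our check must
instead bound the bias from above. Adding the evaluation point to a regression
sample is familiar from conformal prediction \citep{vovk} and from
\citet{forster}.

\section{A Worked Example}

Let $Z_1$ and $Z_2$ be fair coins, independent of each other and of $X$ under
$Q$. Suppose that subjects with $Z_1=Z_2=1$ enter the trial one fifth as often
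as the others. Then $\omega=4$ for these subjects and $\omega=4/5$ for the rest.
Take $\mu_0=\mu_1=\pi_1=1/2$, so that $\sigma^2=1$. The variances for the four
adjustment sets $X$, $(X,Z_1)$, $(X,Z_2)$ and $(X,Z_1,Z_2)$ are $1$, $16/15$,
$16/15$ and $8/5$.

Suppose that validity is required with $d=8$, $\alpha=1$, $\gamma_1=1$ and
$\gamma_2=0$. Then $\nu_1=3/2$ and $\nu_2=2$, and the two theorems give
Table~\ref{tab}. In the middle row, $h_1$ takes the values $4/5$ and $12/5$,
whose harmonic mean is $6/5$. This optimum is not the variance of any adjustment
set.

\begin{table}[h]
\centering
\caption{Best variance compatible with uniform root-$n$ consistency in the
example. The weights $\omega\kappa$ are listed for
$(Z_1,Z_2)=(0,0),(0,1),(1,0),(1,1)$.}\label{tab}
\begin{tabular}{llll}
\toprule
OS size & $S$ & $V(S)$ & Weights\\\midrule
$1\le\nu<3/2$ & $\emptyset$ & $8/5$ & $0.8,\ 0.8,\ 0.8,\ 4$\\
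$3/2<\nu<2$ & $\{1\}$ & $6/5$ & $1.2,\ 1.2,\ 0.4,\ 2$\\
$\nu>2$ & $\{1,2\}$ & $1$ & $1,\ 1,\ 1,\ 1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The usual efficiency calculation suggests that once $m/n$ is large, further OS
subjects bring no first-order benefit. When protection against rough outcome
means is required, they can change the leading variance. We have found the
polynomial sizes at which this happens and the exact variance between them.

The lower bound does not contradict the consistency theorems of \citet{lee},
which are pointwise, or their sieve result, which assumes much more smoothness.
It limits how far the gain in their Lemma~1 can be combined with uniform validity
under the sampling model alone. In particular, for $\gamma=0$ and any polynomial
OS size, the gain is unavailable once $\alpha$ is small enough.

We have not settled the boundary cases of \eqref{eq:S}, or whether true
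smoothness below $d/2$ suffices in Theorem~\ref{t:upper}(iii). The estimator
\eqref{eq:est} uses $\alpha$, the $\gamma_j$ and $S$, and it is meant to
establish attainability. We make no claim about its behavior in small samples.

\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

Sections \ref{p:weights}, \ref{p:lower} and \ref{p:upper} prove
Lemma~\ref{l:weights}, Theorem~\ref{t:lower} and Theorem~\ref{t:upper}.
Throughout, $L=\log n$. The letters $c$ and $C$ denote positive constants that
do not depend on $n$ and may change between occurrences.

\section{Proof of Lemma \ref{l:weights}}\label{p:weights}

All $h_j$ lie between the infimum and the supremum of $\omega$, which are
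positive and finite. Let $\varrho_j=h_{j-1}/h_j$ for $j\in S$ and
$\varrho_j=h_j/h_{j-1}$ otherwise. By \eqref{eq:h}, $\varrho_j$ is
$\F_j$-measurable and $E_Q(\varrho_j\mid\F_{j-1})=1$. Telescoping the products
gives (i).

Next, $b/\kappa=\prod_jh_j/h_{j-1}=\omega/h_0$, and
$E_Q(\kappa b\mid X)=E_Q(\prod_j\varrho_j\mid X)=1$. Hence
\[
E_P(\sigma^2\omega^2\kappa^2)=E_Q(\sigma^2\omega\kappa^2)
=E_Q(\sigma^2h_0\kappa b)=V(S),
\]
which is (ii). Both means in \eqref{eq:h} are monotone in $h_j$, and the harmonic
mean is at most the arithmetic mean. Together with iterated expectation, this
gives (iii). \qed

\section{Proof of Theorem \ref{t:lower}}\label{p:lower}

Write $V=V(S)$. For each fixed $t\in\mathbb R$ we construct a mixture $\M_t$ over
parameters in $\mathcal B$, and we prove three facts.
\begin{enumerate}
\item[(F1)] Under the mixing distribution, the ATE is
$\tau_0(\theta)+tVn^{-1/2}+o_p(n^{-1/2})$.
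\item[(F2)] The total variation distance between $\M_0$ and the law of the data
at $\theta$ tends to zero.
\item[(F3)] Under $\M_0$, $\log(d\M_t/d\M_0)=tG_n-t^2V/2+o_p(1)$, where
$G_n\to\N(0,V)$ in distribution.
\end{enumerate}
Constants may depend on $\theta$ and $t$. We first assume that $R$ is nonempty.

\subsection{Construction and proof of (F1)}

Let $\gamma=\max_{j\in R}\gamma_j$ and $k_*=n^{d/\{2(\alpha+\gamma)\}}$. The two
inequalities defining $R$ give
\begin{equation}\label{eq:gap}
k_*^{2\gamma/d}+mk_*^{-2\gamma/d}\le k_*^{1/2}n^{-c}
\end{equation}
for large $n$. In particular, $m\le k_*n^{-c}$. In this section only, put
\[
k=\big\lfloor k_*^{1/d}L^{-1-4/\alpha}\big\rfloor^d,\qquad
\epsilon=k_*^{-\gamma/d}/L,\qquad \zeta=L^2k_*^{-\alpha/d}.
\]
Then $m/k\to0$, $\epsilon\to0$, $\zeta\to0$ and $\epsilon\zeta=Ln^{-1/2}$.

Divide $[0,1]^d$ into $k$ equal cubes $I$. Take a smooth function
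$0\le\phi\le1$ that vanishes near the boundary of every cube, equals one outside
a fraction $O(1/L)$ of each cube, and has derivatives of each order $i$ bounded
by $C_i(Lk^{1/d})^i$. By mollifying slowly enough, choose uniformly bounded
smooth functions $\psi_a$, depending on $n$, such that
\[
\|\psi_a\|_\alpha\le L,\qquad
\psi_a\to(2a-1)h_0v_a/\pi_a\quad\text{in }L_2(Q).
\]
For $j\in R$, define $\tilde b_j$ by letting $f_j\tilde b_j$ be the Lebesgue
average of $f_jb_j$ over $x$ in each cube, with $z$ fixed. These functions are
uniformly bounded, they satisfy $\int f_j\tilde b_j\,dz_j=0$, and
$\tilde b_j\to b_j$ in $L_2(Q)$.

Draw independent uniform signs $\lambda_{j,I}$ for $j\in R$ and all cubes $I$.
Given these, draw independent signs $\lambda'_I$ with means
$(t/L)\sum_{j\in R}\lambda_{j,I}$. For $x\in I$, replace $f_j$, $j\in R$, and
$\mu_a$ by
\begin{equation}\label{eq:pert}
f_j\,(1+\epsilon\lambda_{j,I}\phi\tilde b_j),\qquad
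\mu_a+\psi_a\,(tn^{-1/2}+\zeta\lambda'_I\phi).
\end{equation}
Leave $\eta$, $f_0$ and the other $f_j$ unchanged.

Since $f_j\tilde b_j$ is constant in $x$ on each cube, the change in $f_j$ has
norm at most $C\epsilon(Lk^{1/d})^\gamma\le C/L$. The change in $\mu_a$ has norm
at most $CL\{n^{-1/2}+\zeta(Lk^{1/d})^\alpha\}\le C/L$. Thus all the perturbed
parameters lie in $\mathcal B$ for large $n$. The ATE changes by
\[
tn^{-1/2}E_Q(\psi_1-\psi_0)+\zeta\sum_I\lambda'_I\int_I\phi(\psi_1-\psi_0)f_0\,dx .
\]
Here $E_Q(\psi_1-\psi_0)\to E_Q(\sigma^2h_0)=V$. Marginally, the $\lambda'_I$ are
independent and centered, so the second term has variance
$O(\zeta^2/k)=o(1/n)$. This proves (F1).

We use Poisson sample sizes to make the cubes independent. Put
\[
\Gamma_\lambda=\prod_{j\in R}(1+\epsilon\lambda_{j,I}\phi\tilde b_j)=1+O(\epsilon),
\qquad n'=n(1+L^{-1/2}).
\]
Let the RCT and OS covariates be independent Poisson processes with intensities
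$n'\Gamma_\lambda\,dP$ and $2m\Gamma_\lambda\,dQ$. Attach treatments and outcomes
to the RCT points according to \eqref{eq:pert}. Let $\M_t$ be the resulting law,
averaged over the signs.

Given their numbers, the points are independent draws from the perturbed RCT and
OS distributions. As $\epsilon\le1/L$, there are at least $n$ and $m$ of them
with probability tending to one, uniformly in the signs. We apply a given
procedure to random subsamples of sizes $n$ and $m$, and count this
randomization as part of the data. Its distribution then changes by $o(1)$ in
total variation, uniformly in the signs. The same holds at $\theta$, with
$\Gamma_\lambda$ replaced by one. Fact (F2) refers to this Poisson law at
$\theta$.

\subsection{Proof of (F2)}

At $t=0$ all signs are independent and uniform. Relative to $\theta$, the OS
intensity is multiplied by $\Gamma=\Gamma_\lambda$, and the intensity of the RCT
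points $(W,A,Y)$ is multiplied by
\[
\Xi=\Gamma_\lambda\{1+\zeta\lambda'_I\phi\psi_A(Y-\mu_A)/v_A\}.
\]
Both factors have mean one over the signs at every point. Let tildes denote an
independent copy of the signs. The exponential formula for Poisson processes
shows that one plus the chi-square divergence equals
\[
E\exp\big[n'E_P\{(\Xi-1)(\tilde\Xi-1)\}+2mE_Q\{(\Gamma-1)(\tilde\Gamma-1)\}\big],
\]
where $E_P$ also averages over $(A,Y)$ at $\theta$.

The exponent is a sum over cubes of $k$ independent centered terms, each bounded
by $C(n\zeta^2+m\epsilon^2)/k$. By Hoeffding's lemma, the display is at most
$\exp\{C(n\zeta^2+m\epsilon^2)^2/k\}$. Now $n\zeta^2=L^4k_*^{2\gamma/d}$ and
$m\epsilon^2\le mk_*^{-2\gamma/d}$, while $k_*/k$ is bounded by a power of $L$.
By \eqref{eq:gap}, the divergence tends to zero, which proves (F2).

\subsection{Proof of (F3)}

Let $\mathcal D$ consist of all covariates and treatments. Its law does not
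depend on $t$. Let $n_I$ be the number of RCT points in $I$, and let $N_I$ be the
number of points in $I$ from both samples.

Given $\mathcal D$, the signs in different cubes are independent. The
perturbation preserves $Q(I)$, so the conditional probability of
$(\lambda_{j,I})_{j\in R}$ is proportional to
\[
\exp\Big\{-n'\int_{x\in I}(\Gamma_\lambda-1)\,dP\Big\}
\prod_{i:X_i\in I}\Gamma_\lambda(W_i).
\]
The first factor is $1+O(\epsilon n/k)$. Put
$\rho_I=E(\sum_{j\in R}\lambda_{j,I}\mid\mathcal D)$. Flipping one sign changes
the logarithm of the display by at most $C\epsilon(N_I+1)$. Therefore
\begin{equation}\label{eq:rho}
|\rho_I|\le\min\{J,\,C\epsilon(N_I+1)\}.
\end{equation}
If $I$ contains a single point $W_i$, averaging over the signs gives
\begin{equation}\label{eq:rho1}
\rho_I=\epsilon\phi(X_i)\sum_{j\in R}\tilde b_j(W_i)+O(\epsilon n/k).
\end{equation}

Given $\mathcal D$, the outcomes in different cubes are independent. Those in
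$I$ have mass function
\[
p_I(y;t)=\frac{1+t\rho_I/L}{2}\,p_I^+(y;t)+\frac{1-t\rho_I/L}{2}\,p_I^-(y;t),
\]
where $p_I^\pm$ is the product Bernoulli law from \eqref{eq:pert} with
$\lambda'_I=\pm1$.

\emph{Cubes with $n_I\ge1$ and $N_I\ge2$.} For $t$ in a bounded interval,
\[
|\partial_t\log p_I^\pm|\le Cn_In^{-1/2},\qquad
\frac{|p_I^+-p_I^-|}{p_I^++p_I^-}\le\frac12\Big|\log\frac{p_I^+}{p_I^-}\Big|\le C\zeta n_I .
\]
By \eqref{eq:rho} and $\epsilon\zeta/L=n^{-1/2}$, it follows that
$|\partial_t\log p_I|\le Cn_IN_In^{-1/2}$. The squared Hellinger distance between
$p_I(\cdot;t)$ and $p_I(\cdot;0)$ is thus at most $Cn_I^2N_I^2/n$. Given the
signs, $n_I$ and $N_I-n_I$ are independent Poisson variables with means $O(n/k)$
and $O(m/k)$, both tending to zero. Hence
\[
E\sum_I\frac{n_I^2N_I^2}{n}\,1(N_I\ge2)\le\frac{Ck}{n}\cdot\frac nk\cdot\frac mk\to0 .
\]
Squared Hellinger distance is subadditive over products. The joint likelihood
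ratio from these cubes therefore tends to one in probability. The display also
shows that they contain $o_p(n)$ RCT points.

\emph{Cubes whose only point is an RCT subject $i$.} Write $\mu_i$, $v_i$ and
$\psi_i$ for the values of $\mu_{A_i}$, $v_{A_i}$ and $\psi_{A_i}$ at $X_i$. Given
$\mathcal D$, the outcome $Y_i$ is Bernoulli with mean $\mu_i+ts_in^{-1/2}$,
where, by \eqref{eq:rho1},
\[
s_i=\psi_i\{1+\phi(X_i)\rho_I/\epsilon\}
=\psi_i\Big\{1+\phi(X_i)^2\sum_{j\in R}\tilde b_j(W_i)\Big\}+O(n/k).
\]
The $s_i$ are uniformly bounded, and the last expression in braces tends to $b$
in $L_2(P)$. The RCT intensity is $n\{1+o(1)\}\,dP$ uniformly. The law of large
numbers and Lemma~\ref{l:weights}(ii) give
\[
\frac1n\sum_i\frac{s_i^2}{v_i}\to E_P(\sigma^2h_0^2b^2)=V
\]
in probability, where the sum is over these isolated subjects. Their log
likelihood ratio is $\sum_i\log\{1+ts_in^{-1/2}(Y_i-\mu_i)/v_i\}$. Taylor
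expansion and the central limit theorem, conditionally on $\mathcal D$, give
(F3) with $G_n=n^{-1/2}\sum_is_i(Y_i-\mu_i)/v_i$.

If $R$ is empty, then $b=1$, and we use the outcome means
$\mu_a+tn^{-1/2}\psi_a$ with no signs. Facts (F1) and (F2) are immediate, and the
last paragraph, applied to all RCT subjects with $s_i=\psi_i$, gives (F3).

\subsection{Conclusion}

For (i), put $T_n=n^{1/2}\{\wh\tau-\tau_0(\theta)\}$. By uniform root-$n$
consistency and (F1), there is an $M$, not depending on $t$, such that
\[
\liminf_n\M_t(T_n>tV-M)\ge1/2\quad\text{for every }t>0 .
\]
By (F3) and the Neyman--Pearson lemma, a test of $\M_0$ against $\M_t$ with
limiting power at least $1/2$ has limiting level at least $1-\Phi(tV^{1/2})$. By
(F2), $T_n\to\N(0,v)$ under $\M_0$. For $tV>M$, this forces $v>0$ and
$(tV-M)/v^{1/2}\le tV^{1/2}$. Letting $t\to\infty$ gives $v\ge V$.

For (ii), we use the local asymptotic minimax theorem
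\citep[Theorem 3.11.5]{vw}. Under (F3) it states that, for any statistics $T_n$
and any $x>0$,
\[
\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in F}\ \M_t(|T_n-tV|>x)
\ge2\{1-\Phi(x/V^{1/2})\}.
\]
Define $T_n$ as above, with $\wh\tau$ the midpoint of $\CI_n$, or zero if $\CI_n$
is empty or unbounded. The length bound holds with probability tending to one
under $\M_0$ by (F2). It then holds under every $\M_t$, because (F3) implies
contiguity. By honesty and (F1), the left side is at most $q$ whenever
$x>\ell/2$. Hence $\ell/2\ge z_qV^{1/2}$.

The construction never changes $\eta$, $f_0$ or $(f_j)_{j\in S}$, which proves
the last claim of the theorem. \qed

\section{Proof of Theorem \ref{t:upper}}\label{p:upper}

Here $k$ is as in Section~\ref{s:est}. For functions, $\|\cdot\|$ is the $L_2(Q)$
norm, and $E_Q$ and $E_P$ treat estimated functions as fixed. All bounds are
uniform on $\Theta(B)$ unless a fixed $\theta$ is specified. Put
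\[
r=(\mu_1-\mu_0)-(\wh\mu_1-\wh\mu_0),\qquad \bar u_j=E_Q(u_j\mid\F_{j-1}).
\]

Fix $j$. Call a function of $(x,z_{<j})$ \emph{$s$-small} if, on each $j$-stratum
of the grid of size $k$, its norm $\|\cdot\|_s$ is at most $Ck^{-s/d}$ after the
cube is rescaled to $[0,1]^d$. Call it \emph{$s$-regular} if it is an $s$-small
function plus an element of $\PP_{k,j}$. For $s\le D$ and every grid size
$K\ge k$, Taylor's theorem shows that
\begin{equation}\label{eq:approx}
\text{an $s$-regular function is within $CK^{-s/d}$ of $\PP_{K,j}$ in the
supremum norm.}
\end{equation}

\subsection{Pilot estimators}

Let $p(x)$ be the vector of monomials of degree at most $D$ in the rescaled
coordinates of a cube. Call a sample in a stratum \emph{well conditioned} if its
average of $pp^\top$ is at least $c\,\Id$. The covariate densities are bounded
above and below. Hence, for a suitable $c$, Hoeffding's inequality shows that $N$
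independent points in a stratum are well conditioned except with probability
$Ce^{-cN}$.

\begin{lemma}\label{l:ls}
Let $\wh G\in\PP_{K,j}$ be the least squares fit of a bounded response from $N$
independent observations with covariates drawn from $P$ or $Q$, where
$N/K\ge c(\log N)^2$. Let $G$ be the regression of the response on $(X,Z_{<j})$.
With probability tending to one, all strata have counts of order $N/K$ and are
well conditioned, and $\sup|\wh G|\le C$. For every $G_0\in\PP_{K,j}$,
\[
\|\wh G-G_0\|^2=O_p(\|G-G_0\|^2+K/N).
\]
The same holds with degree zero in place of $D$.
\end{lemma}

\begin{proof}
The claims about the strata follow from Chernoff's inequality, the preceding
bound, and a union bound. On that event the fitted coefficients are bounded, and
$\|\cdot\|$ is at most a constant times the empirical norm on $\PP_{K,j}$. Now
$\wh G-G_0$ is the empirical projection of $G-G_0$ plus that of the noise. Their
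expected squared empirical norms are at most $C\|G-G_0\|^2$ and $CK/N$.
\end{proof}

\begin{lemma}\label{l:pilot}
With probability tending to one, $\wh\omega$, $1/\wh\omega$, $\wh\mu_a$ and $u_j$
are bounded by $C$, $r$ is $\alpha$-regular, and $\bar u_j$ is
$\gamma_j$-regular. Moreover:
\begin{enumerate}
\item[(a)] $\sup|\wh\omega-\omega|=O_p(n_1^{-1/2})$ and
$\|\wh\mu_a-\mu_a\|=O_p(n^{-c})$.
\item[(b)] At every fixed $\theta$, $\|u_j-\kappa_j\|=o_p(1)$, and hence
$\|\bar u_j\|=o_p(1)$.
\item[(c)] At every smooth $\theta$, $\|r\|^2=O_p(Ln^{-1/2})$ and
$\|\bar u_j\|^2=O_p(m^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar g=(1,g^\top)^\top$ and $\omega=\exp(\lambda_0^\top\bar g)$. The
calibration coefficient minimizes a convex function of $\lambda$, namely the
$\TT_1$ mean of $\exp(\lambda^\top\bar g)$ minus the OS mean of
$\lambda^\top\bar g$. The gradient at $\lambda_0$ has mean zero and is
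$O_p(n_1^{-1/2})$. With probability tending to one, the Hessian is at least
$c\,\Id$ on the unit ball around $\lambda_0$. This proves the first part of (a).

Lemma~\ref{l:ls} gives $\|\wh\mu_a-\mu_a\|^2=O_p(K_0^{-2\alpha/d}+K_0/n_1)$, which
completes (a). At a smooth $\theta$ we may replace $\alpha$ by $d/2$, which gives
the first part of (c).

The $\wh h_j$ lie between the extremes of $\wh\omega$, so the boundedness claims
follow from (a) and Lemma~\ref{l:ls}. For fixed $z$, the function $\wh\kappa_j$
is constant in $x$ on each cube of the grid of size $K_1$. Thus
$G=\int\wh\kappa_jf_j\,dz_j$ has, on each $j$-stratum of that grid, H\"older norm
at most $C$ times that of $f_j$. Since $\bar u_j$ is $G$ minus a piecewise
polynomial and the grids are nested, Taylor's theorem shows that $\bar u_j$ is
$\gamma_j$-regular. Likewise, $r$ is $\alpha$-regular. At a smooth $\theta$,
Lemma~\ref{l:ls} gives $\|\bar u_j\|^2=O_p(K_1^{-1}+K_1/m)$, which completes (c).

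For (b), averages over shrinking cubes converge in $L_2$, so
$\|\wh h_J-h_J\|=o_p(1)$. Suppose that $\|\wh h_j-h_j\|=o_p(1)$. Apply
Lemma~\ref{l:ls} with degree zero to the response $\wh h_j$, or to $1/\wh h_j$ if
$j\in S$. Take $G_0$ to be the best piecewise constant approximation of
$h_{j-1}$, or of $1/h_{j-1}$. This gives $\|\wh h_{j-1}-h_{j-1}\|=o_p(1)$. By
induction, $\|\wh\kappa_j-\kappa_j\|=o_p(1)$. Finally,
$E_Q(\kappa_j\mid\F_{j-1})=0$, so Lemma~\ref{l:ls} with $G_0=0$ shows that the fit
subtracted in Step 2 tends to zero.
\end{proof}

\subsection{Bias of the correction}

Fix $j\in S$. Condition on Steps 1 and 2 and on the stratum counts in Step 3. We
work on the event, of probability tending to one, that the first sentence of
Lemma~\ref{l:pilot} holds and all these counts are of order
$m/k\asymp(\log m)^2$. Let $\beta_j$ be the conditional mean of $E_Q(e_jr)$.

\begin{lemma}\label{l:res}
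\begin{enumerate}
\item[(a)] With probability tending to one, $\sup|e_j|\le C$. Also,
\[
E_Q(e_jr)=\beta_j+o_p(n^{-1/2}),\quad E_Q(e_j)=o_p(1),\quad
\|e_j-u_j\|^2=O_p(\|\bar u_j\|^2+k/m).
\]
\item[(b)] There are an $\alpha$-small function $\varphi$ and a $\gamma_j$-small
function $\varphi'$ such that
\[
\beta_j=E_Q(\bar u_j\varphi)+O(1/m)=E_Q(r\varphi')+O(1/m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a stratum $I$ with count $N$, and let $Q_I$ be $Q$ conditioned on $I$.
Its OS points $W_1,\ldots,W_N$ and a new point $W_0\sim Q_I$ are independent and
identically distributed. Let $H$ be the orthogonal projection in
$\mathbb R^{N+1}$ onto polynomials evaluated at $X_0,\ldots,X_N$. Identify a
function with its vector of values at these points, so that
$e_j(W_0)=\{(\Id-H)u_j\}_0$.

If $X_1,\ldots,X_N$ are well conditioned, the Sherman--Morrison formula gives, for
any function $G$,
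\begin{equation}\label{eq:sm}
\{(\Id-H)G\}_0=\frac{G(W_0)-\wh G(X_0)}
{1+p(X_0)^\top\{\sum_{i=1}^Np(X_i)p(X_i)^\top\}^{-1}p(X_0)} .
\end{equation}
Here $\wh G$ is the fit from $W_1,\ldots,W_N$, whose coefficients are bounded by
$C\sup|G|$. With Lemma~\ref{l:ls}, this proves the bound on $e_j$.

Since $H$ depends only on the $X_i$, conditioning on them replaces $u_j$ by
$\bar u_j$. Exchangeability then gives $\beta_j=\sum_IQ(I)\beta_{j,I}$, where
\begin{equation}\label{eq:sym}
\beta_{j,I}=E\{e_j(W_0)r(X_0)\}=\frac{E\{r^\top(\Id-H)\bar u_j\}}{N+1}.
\end{equation}
Similarly, $E\{e_j(W_0)^2\}=E\{u_j^\top(\Id-H)u_j\}/(N+1)\le C$. The strata are
conditionally independent. By Cauchy--Schwarz, the conditional variance of
$E_Q(e_jr)$ is at most
\[
C\sum_IQ(I)^2\int r^2\,dQ_I\le C\|r\|^2/k=o_p(1/n),
\]
using Lemma~\ref{l:pilot}(a) and $k\ge cn/L^2$. With $r$ replaced by one,
\eqref{eq:sym} vanishes and the variance is $O(1/k)$.

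Given the $X_i$, the entries of $u_j-\bar u_j$ are independent, centered and
bounded. The rank of $H$ is bounded, so
\[
E[\{e_j(W_0)-u_j(W_0)\}^2]=\frac{E(u_j^\top Hu_j)}{N+1}
\le\int\bar u_j^2\,dQ_I+\frac C{N+1}.
\]
Summing over strata completes (a).

For a function $G$ of $x$, put $(\mathcal KG)(x)=E[\{(\Id-H)G\}_0\mid X_0=x]$. By
the symmetry of \eqref{eq:sym},
\[
\beta_{j,I}=\int\bar u_j\,\mathcal Kr\,dQ_I=\int r\,\mathcal K\bar u_j\,dQ_I .
\]
It therefore suffices to show that, if $G$ is $s$-regular, then $\mathcal KG$ is
an $s$-small function plus a uniform error $O(1/m)$. Since $\mathcal K$
annihilates polynomials, we may assume that $G$ is $s$-small.

For well-conditioned $X_1,\ldots,X_N$, the numerator in \eqref{eq:sm} is
$s$-small as a function of $X_0$. The denominator is a polynomial with bounded
coefficients and is at least one. The ratio is thus $s$-small, and so is its
integral over the well-conditioned samples. The other samples contribute at most
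$C(N+1)^{1/2}e^{-cN}=O(1/m)$. This proves (b).
\end{proof}

\subsection{Properties of the check}

\begin{lemma}\label{l:check}
Let $\mathcal A$ be the event that the check passes. Then
$1_{\mathcal A}\beta_j=o_p(n^{-1/2})$ for each $j\in S$. At every smooth
$\theta$, $\Pr(\mathcal A)\to1$.
\end{lemma}

\begin{proof}
Write $s=s_j$ and $s'=\alpha+\gamma_j-s$. If $\gamma_j\le d/4$, let $G=\bar u_j$,
let $\Psi=\varphi$, and let $M$ be the $(X,Z_{<j})$ marginal of $Q$. If
$\gamma_j>d/4$, let $G=r$, let $\Psi=\varphi'$, and let $M$ be that marginal of
$\wh\omega\,dP$. In both cases $G$ is $s'$-regular, $\Psi$ is $s$-small, and $M$
has a density $M'$ bounded above and below. By Lemma~\ref{l:res}(b),
\[
\beta_j=\int G\Psi\,dM+o_p(n^{-1/2}).
\]
In the second case, the change of measure costs only
$O_p(n_1^{-1/2}k^{-\gamma_j/d})$.

Since $E(\wh\Delta\mid W)=r(X)$, in both cases the conditional mean $T_K$ of
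$U_{j,K}$ is the squared norm of the projection of $GM'$ onto $\PP_{K,j}$ under
the reference measure. In particular, $T_K\le C\|G\|^2$.

\emph{The $T_K$ bound the bias.} Let $\Psi_K$ be the $L_2(M)$ projection of
$\Psi$ onto $\PP_{K,j}$, and write
\[
\Psi=\Psi_k+\sum_{k<K\le K_j^*}(\Psi_K-\Psi_{K/2^d})+(\Psi-\Psi_{K_j^*}).
\]
For $k\le K\le K_j^*$, the term indexed by $K$ lies in $\PP_{K,j}$. It has $L_2$
norm at most $CK^{-s/d}$, by smallness and \eqref{eq:approx}. Its integral
against $G\,dM$ is thus at most $CK^{-s/d}T_K^{1/2}$ in absolute value. The last
term is orthogonal to $\PP_{K_j^*,j}$ in $L_2(M)$, so \eqref{eq:approx} can be
applied to both $G$ and $\Psi$. Therefore
\begin{equation}\label{eq:multi}
\Big|\int G\Psi\,dM\Big|\le C\sum_{k\le K\le K_j^*}K^{-s/d}T_K^{1/2}
+C(K_j^*)^{-(\alpha+\gamma_j)/d}.
\end{equation}
The sum has $O(L)$ terms, and the final term is $o(n^{-1/2})$.

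\emph{The $T_K$ are estimated accurately enough.} The response $\xi$ is bounded,
and $\iint\Lambda_{K,j}^2=\dim\PP_{K,j}\le CK$. Hoeffding's decomposition gives
\[
\operatorname{var}(U_{j,K})\le C(T_K/N_j+K/N_j^2).
\]
By Chebyshev's inequality,
\[
\Pr\{|U_{j,K}-T_K|>T_K/2+LK^{1/2}/N_j\}\le C/(LK^{1/2})+C/L^2 .
\]
The sum of these probabilities over $k\le K\le K_j^*$ tends to zero. We claim that
\begin{equation}\label{eq:noise}
\max_{k\le K\le K_j^*}LK^{1/2-2s/d}/N_j\le n^{-1-c}
\end{equation}
for large $n$. If $\gamma_j>d/4$, this holds because the exponent of $K$ is
negative, $k\ge cn/L^2$, and $N_j=n_1$.

Suppose that $\gamma_j\le d/4$. Then $N_j\asymp m$, $s=\alpha$ and, by hypothesis,
\[
\nu>\nu_j=1+\frac{d-4\alpha}{4(\alpha+\gamma_j)} .
\]
The maximum in \eqref{eq:noise} is attained at an endpoint, where
$\log K/\log n$ tends to $\nu$ or to $d/\{2(\alpha+\gamma_j)\}$. At the latter
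value, the inequality needed for \eqref{eq:noise} is exactly $\nu>\nu_j$. At the
former, it is
\begin{equation}\label{eq:nu}
\nu(1/2+2\alpha/d)>1 .
\end{equation}
If $\alpha>d/4$, this follows from $\nu\ge1$. If $\alpha\le d/4$, it follows from
$\nu>\nu_j\ge2d/(d+4\alpha)$. This proves \eqref{eq:noise}.

\emph{Conclusion.} With probability tending to one, passing \eqref{eq:check}
therefore implies $K^{-2s/d}T_K\le3/(nL^4)$ for all $K$ in the range. The sum in
\eqref{eq:multi} is then $O(n^{-1/2}/L)$, which proves the first claim.

At a smooth $\theta$, Lemma~\ref{l:pilot}(c) bounds $\max_KK^{-2s/d}T_K$. The
bound is $O_p(k^{-2\alpha/d}m^{-1/2})$ if $\gamma_j\le d/4$, and
$O_p(k^{-2\gamma_j/d}Ln^{-1/2})$ if $\gamma_j>d/4$. Both are $O_p(n^{-1-c})$, the
first by \eqref{eq:nu}. Together with \eqref{eq:noise}, this shows that
\eqref{eq:check} holds with probability tending to one.
\end{proof}

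\subsection{Conclusion}

The second average in \eqref{eq:est} is $\tau_0-E_Q(r)+O_p(m^{-1/2})$. Condition
on all data outside $\TT_3$. The summands of the first average are then
independent and identically distributed. With probability tending to one, they
are bounded by $C$. By Lemmas \ref{l:pilot}--\ref{l:check}, their mean is
\[
E_P(\wh\omega\wh\kappa r)
=E_Q(r)+1_{\mathcal A}\sum_{j\in S}E_Q(e_jr)+O_p(n_1^{-1/2}\|r\|)
=E_Q(r)+o_p(n^{-1/2}).
\]
Their variance $V_n$ is bounded above. It is also bounded below, since
\[
V_n\ge E_P(\sigma^2\wh\omega^2\wh\kappa^2)\ge c\,(E_Q\wh\kappa)^2=c+o_p(1).
\]
Chebyshev's inequality gives $\wh V=V_n+o_p(1)$. Since $|\TT_3|/n\to1$ and
$m/n\to\infty$, the conditional Berry--Esseen theorem shows that
$n^{1/2}(\wh\tau-\tau_0)/\wh V^{1/2}$ tends to $\N(0,1)$ uniformly on
$\Theta(B)$. This proves (i).

At a fixed $\theta$, Lemmas \ref{l:pilot}(b) and \ref{l:res}(a) give
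$\|e_j-\kappa_j\|=o_p(1)$. By Lemmas \ref{l:pilot}(a) and \ref{l:weights}(ii),
\[
V_n=1_{\mathcal A}V(S)+(1-1_{\mathcal A})V^{O+I}+o_p(1).
\]
Lemma~\ref{l:weights}(iii) now gives (ii), and Lemma~\ref{l:check} gives (iii).
\qed

\medskip
Corollary~\ref{c:one} follows from the two theorems and
Lemma~\ref{l:weights}(iii), because a sufficiently small ball around any
$\theta\in\Theta$ lies in some $\Theta(B)$.

\end{document}
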